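\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\mA{\mathcal{A}}
\def\wt{{\rm wt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title{On the List-Decodability of Degenerate Stabilizer Codes\\ over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin-Xing-Zhang \cite{JXZ} proved that random $q$-ary stabilizer codes can be list decoded from a fraction $\delta$ of errors at every rate below the quantum Gilbert-Varshamov bound $1-H_q(\delta)-\delta\log_q(q+1)$. Their matching upper bound counts error vectors. A quantum decoder, however, only has to list errors modulo the stabilizer, and for a {\it degenerate} code this can shorten a list exponentially. In this paper, we prove upper bounds that hold for all stabilizer codes over large alphabets, with lists counted modulo the stabilizer. For every $\delta<\sqrt6-2\approx0.449$ and all sufficiently large $q$, the list-decoding capacity of stabilizer codes is {\it exactly} the quantum Gilbert-Varshamov bound. For every fixed $\delta<1/2$, it equals this bound up to $o(1/\log q)$ as $q\to\infty$. This has two consequences. First, the smallest alphabet over which list-decodable stabilizer codes come within $\epsilon$ of the Singleton rate $1-2\delta$ has size $2^{(H_2(\delta)+o(1))/\epsilon}$. Second, for $0.35\le\delta<1/2$ and $q$ a large power of two, the list-decoding capacity is strictly smaller than the rate that stabilizer codes achieve against random errors. Thus the classical equality between list-decoding capacity and Shannon capacity fails for stabilizer codes.
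\end{abstract}

\section{Introduction}

A list decoder may answer with several candidates, provided that the correct one is among them. For classical codes the effect of this relaxation on the rate is completely understood. Short lists are possible up to the rate $1-H_q(\delta)$ and not beyond \cite{El,GHK}. This rate is also the Shannon capacity of the $q$-ary symmetric channel, so adversarial errors cost no more than random ones. The upper bound is the easy half of the statement: one counts the codewords in a ball with a random center.

For a quantum stabilizer code, the decoder receives a syndrome and has to list the errors of small weight that produce it. Two errors that differ by an element of the stabilizer act in the same way on the code, so they occupy a single place in the list \cite{LS,BGG}. When the stabilizer contains elements of small weight, the code is called degenerate, and the count with a random center can fail by an exponential factor. It is then the upper bound that is difficult.

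\subsection{The quantum Gilbert-Varshamov bound}

Let $H_q$ be the $q$-ary entropy function. Throughout the paper we write
\begin{equation}\label{eq:h}
h(\delta)=H_q(\delta)+\delta\log_q(q+1)=\delta\log_q(q^2-1)+\frac{H_2(\delta)}{\log_2q}.
\end{equation}
This function is increasing on $[0,1/2]$, and there are about $q^{nh(\delta)}$ Pauli errors of weight $\delta n$ on $n$ qudits. The quantum Gilbert-Varshamov bound, also called the hashing bound, is the rate $1-h(\delta)$. For large $q$ it lies below the quantum Singleton rate $1-2\delta$ by about $H_2(\delta)/\log_2q$.

\subsection{Status of list decoding stabilizer codes}

Leung-Smith \cite{LS} introduced quantum list codes and showed that they reach the rate $1-h(\delta)$ for $q=2$. Jin-Xing-Zhang \cite{JXZ} obtained list size $O(1/\epsilon)$ at rate $1-h(\delta)-\epsilon$ for every $q$. They also showed that, above the rate $1-h(\delta)$, some syndrome has exponentially many error {\it vectors} of weight at most $\delta n$. This leaves open whether those vectors are inequivalent.

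Bergamaschi-Golowich-Gunn \cite{BGG} formulated list decoding modulo the stabilizer in the way used here, and constructed efficiently decodable codes over large alphabets whose rate approaches $1-2\delta$. Quantum LDPC codes with this property are given in \cite{GJS}. On the side of upper bounds, Jeronimo-Ma \cite{JM} proved a generalized Singleton bound for CSS codes that counts errors modulo the stabilizer. Bounds of Singleton type do not detect the term $H_2(\delta)/\log_2q$. For unique decoding of qubit codes, the sphere-packing bound has been extended to degenerate codes, see \cite{AL,ZC}.

For random errors, degenerate codes can beat the hashing bound when the noise is high \cite{DSS}. Recent preprints show that qubit stabilizer codes cannot do so when the noise is low \cite{P1,P2}; see also \cite{P3}. An upper bound for random errors carries over to list decoding, because a random subcode of a list-decodable code corrects random errors. This route is closed wherever degeneracy does help against random errors.

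\subsection{Motivation}

The constructions in \cite{BGG,GJS} work over large alphabets, and quantum LDPC codes of linear distance are necessarily degenerate. One would like to know whether such codes can outperform random codes, and in particular whether the alphabet size $2^{\Theta(1/\epsilon)}$ that random codes need in order to come within $\epsilon$ of the Singleton rate can be avoided.

There is a concrete reason to suspect a gain. The term $H_2(\delta)/\log_2q$ is the price of not knowing where the errors are, and stabilizers of small weight reveal error locations. Against random errors this really does increase the rate (see Subsection IV.C). The question is whether it also does so against an adversary.

\subsection{Our work and techniques}

We consider stabilizer codes of length $n$ and rate $k/n\ge R_0>0$, with $q$ sufficiently large in terms of $R_0$. At every radius $s\le(n-k)/2$ we prove a sphere-packing lower bound $q^{nh(s/n)-(n-k)}$ on the list size modulo the stabilizer, up to a small loss. In Main Theorem I, $R_0$ is arbitrary and the loss is a factor $2^{n/(\log_2q)^c}$ with $c=c(R_0)>0$. In Main Theorem II, $R_0>5-2\sqrt6\approx0.101$ and the loss is only polynomial in $n$.

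For large $q$, this determines the list-decoding capacity exactly when $\delta<\sqrt6-2$, and up to $o(1/\log q)$ for every $\delta<1/2$. The exact range includes error fractions at which degenerate codes beat the hashing bound against random errors. We do not prove exact equality for $\sqrt6-2\le\delta<1/2$, and we do not determine the capacity for small $q$.

The main idea is to average over a biased set of syndromes. We choose a subcode $T$ of the stabilizer $S$ and keep only the errors that commute with $T$. The average number, per syndrome, of inequivalent such errors supported on a set $A$ is
\[
q^{2|A|-(n-k)}\cdot q^{\dim T_{A^c}-\dim S_A},
\]
where a subscript denotes the subcode supported on the given set. The first factor is the nondegenerate count. Stabilizers inside $A$ cause a loss, and elements of $T$ outside $A$ give a gain. Since $A^c$ is larger than $A$, the gain can pay for the loss.

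The difficulty is that $T$ must also leave enough freedom for different sets $A$ to produce different classes of errors. In Main Theorem I we construct a small $T$ that absorbs almost all of $S_A$ for a typical $A$. In Main Theorem II we take a large shortened subcode as $T$. We then control coincidences between distant supports by a dimension count, and coincidences between nearby supports by a weighted count and an inequality of Samorodnitsky \cite{Sam}.

\subsection{Organization}

Subsections II.A--II.C contain the definitions and three lemmas that are used for both main theorems. Main Theorem I is stated in Subsection II.D and proved in Subsection II.E, with one lemma postponed to Subsection II.F. Section III proves Main Theorem II. In Section IV we derive the capacity, the optimal alphabet size and the separation from random errors.

\section{List decoding at every positive rate}

\subsection{Symplectic self-orthogonal codes}

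Let $q$ be a power of a prime $p$ and put $Q=q^2$. We regard $V=\F_q^{2n}$ as $(\F_q^2)^n$, so that a vector has $n$ coordinates, each taking one of $Q$ values. The weight $\wt(e)$ is the number of nonzero coordinates of $e$. We equip $V$ with the trace-symplectic form
\[
\langle(a|b),(a'|b')\rangle={\rm Tr}_{\F_q/\F_p}(a\cdot b'-a'\cdot b).
\]
For an additive subgroup $U$ of $V$, let $U^\perp$ be its dual. For any finite group $U$ we write $\dim U=\log_q|U|$, which need not be an integer.

An $[[n,k]]_q$ stabilizer code is given by a subgroup $S\subseteq S^\perp$ with $\dim S=n-k$, see \cite{KKKS}. Its rate is $k/n$. This covers $\F_q$-linear symplectic self-orthogonal codes, CSS codes and folded codes.

For $A\subseteq[n]$, let $U_A$ consist of the vectors of $U$ that vanish outside $A$. The projection of $U$ to the coordinates in $A$ has kernel $U_{A^c}$, and its dual is $(U^\perp)_A$. Hence
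\begin{equation}\label{eq:dual}
\dim(U^\perp)_A=2|A|-\dim U+\dim U_{A^c}.
\end{equation}

\subsection{Lists modulo the stabilizer}

A {\it syndrome} is a coset of $S^\perp$, and a {\it class} is a coset of $S$. The following is the notion of list size in \cite{BGG}.

\begin{defn}
For an integer $t\ge0$, the list size $L_S(t)$ is the maximum, over all syndromes, of the number of classes in that syndrome that contain a vector of weight at most $t$.
\end{defn}

The usual covering argument lets us pass from a larger radius to a smaller one.

\begin{lemma}\label{lem:cover}
For integers $0\le s\le t\le n/2$,
\[
L_S(s)\,q^{-nh(s/n)}\ge(n+1)^{-2}L_S(t)\,q^{-nh(t/n)}.
\]
\end{lemma}

\begin{proof}
For some $t'\le t$, one syndrome contains $N\ge L_S(t)/(n+1)$ vectors of weight exactly $t'$ that lie in distinct classes. If $t'\le s$ we are done, so assume $t'>s$.

Let $P_\rho$ be the distribution on $V$ with independent coordinates, each of which is zero with probability $1-\rho$ and otherwise a uniform nonzero symbol. A vector of weight $j$ has probability $q^{-nh(j/n)}$ under $P_{j/n}$. When independent vectors with such distributions are added, the parameters $1-\rho Q/(Q-1)$ multiply. So there is an $\eta$ such that, for independent $y\sim P_\eta$ and $f\sim P_{s/n}$, we have $y+f\sim P_{t'/n}$.

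Fix $e$ of weight $t'$. Conditioned on $y+f=e$, the weight of $f$ is a sum of independent Bernoulli variables with mean
\[
t'\Pr[f_1\ne0\mid y_1+f_1\ne0]+(n-t')\Pr[f_1\ne0\mid y_1+f_1=0]=n\Pr[f_1\ne0]=s.
\]
If such a sum has an integer mean, then the mean is a most likely value \cite{Dar}. Therefore
\[
\Pr_y[\wt(e-y)=s]\cdot q^{-nh(s/n)}=\Pr[y+f=e,\ \wt(f)=s]\ge\frac{q^{-nh(t'/n)}}{n+1}.
\]
Hence subtracting a suitable $y$ turns at least $Nq^{nh(s/n)-nh(t/n)}/(n+1)$ of our vectors into vectors of weight $s$. They still lie in one syndrome and in distinct classes.
\end{proof}

\subsection{Subcodes with small support}

Fix $0<R_0\le1$ and let $S$ be an $[[n,k]]_q$ code with $k\ge R_0n$. In Sections II and III we use the notation
\[
t_0=\Big\lfloor\frac{n-k}2\Big\rfloor,\qquad \theta=\frac{t_0}n,\qquad \lambda=\frac n{\log_2q},\qquad K=3\Big\lceil\frac1{R_0}\Big\rceil,
\]
and $x_+=\max\{x,0\}$. Note that $q^\lambda=2^n$. We always take $n$ large in terms of $q$ and $R_0$; in particular $\lambda\ge4$. All terms $o(\cdot)$ in these two sections refer to $n\to\infty$ and are uniform in the code.

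By (\ref{eq:h}), $q^{nh(\theta)-(n-k)}\le2^n$. If $L_S(t_0)>2^n$, then both main theorems follow at once from Lemma \ref{lem:cover}. In their proofs we may therefore assume that
\begin{equation}\label{eq:hyp}
L_S(t_0)\le2^n.
\end{equation}
Under this assumption $S$ has few elements of small support. The next lemma is a robust form of the fact that quantum MDS codes are pure \cite{Rains,GHW}.

\begin{lemma}\label{lem:pure}
Assume (\ref{eq:hyp}). Then, for every $I\subseteq[n]$,
\[
\dim S_I\le K\lambda+2\big(|I|-(n-t_0)\big)_+.
\]
\end{lemma}

\begin{proof}
If $|A|=t_0$, then $\dim(S^\perp)_A-\dim S_A\le\lambda$ by (\ref{eq:hyp}). Since $n-k-2t_0<2$, equation (\ref{eq:dual}) gives $\dim S_{A^c}-\dim S_A\le\lambda+2$.

Partition $[n]$ into $A,B,M$ with $|A|=|B|=t_0$. Adding the inequalities for $A$ and $B$ yields
\[
(\dim S_{B\cup M}-\dim S_B)+(\dim S_{A\cup M}-\dim S_A)\le2\lambda+4\le3\lambda.
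\]
Both terms are nonnegative. If $B'\subseteq B$ and $M'\subseteq M$, then $S_{B'\cup M'}/S_{B'}$ embeds in $S_{B\cup M}/S_B$. Thus $\dim S_{B'\cup M'}-\dim S_{B'}\le3\lambda$ for all disjoint $B',M'$ with $|B'|\le t_0$ and $|M'|\le n-2t_0$.

Now let $|I|\le n-t_0$, and remove pieces of size $n-2t_0\ge R_0n$ from $I$ until nothing is left (the last piece may be smaller). After each removal at most $t_0$ coordinates remain, so the dimension drops by at most $3\lambda$. There are at most $\lceil1/R_0\rceil$ pieces, so $\dim S_I\le K\lambda$. For a larger set, each additional coordinate adds at most $2$ to the dimension.
\end{proof}

Let $T$ be a subgroup of $S$ and put $\Omega=T^\perp$. Then $\Omega\supseteq S^\perp\supseteq S$, and $\Omega$ is a union of $|S|/|T|$ syndromes. Let
\[
U(A)=(\Omega_A+S)/S
\]
be the group of classes in $\Omega$ that have a representative supported on $A$. By (\ref{eq:dual}),
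\begin{equation}\label{eq:U}
\dim\Omega_A=2|A|-\dim T+\dim T_{A^c},\qquad\dim U(A)=\dim\Omega_A-\dim S_A.
\end{equation}
Define
\[
\kappa(A,B)=\dim U(A)-\dim\big(U(A)\cap U(B)\big).
\]
A uniform class in $U(A)$ lies in $U(B)$ with probability $q^{-\kappa(A,B)}$.

\begin{lemma}\label{lem:two}
Assume (\ref{eq:hyp}). If $|A|=|B|=a\le n-t_0$, then
\[
\kappa(A,B)\ge2\min\{|A\setminus B|,\ n-t_0-a\}-\dim T_{(A\cap B)^c}-2K\lambda.
\]
\end{lemma}

\begin{proof}
The group of pairs $(e,e')\in\Omega_A\times\Omega_B$ with $e-e'\in S$ maps onto $U(A)\cap U(B)$. The map $(e,e')\mapsto e-e'$ sends this group into $S_{A\cup B}$, with kernel isomorphic to $\Omega_{A\cap B}$. So
\[
\dim\big(U(A)\cap U(B)\big)\le\dim\Omega_{A\cap B}+\dim S_{A\cup B}.
\]
Put $\tau=|A\setminus B|$. By (\ref{eq:U}),
\[
\kappa(A,B)\ge2\tau-\dim T_{(A\cap B)^c}-\dim S_A-\dim S_{A\cup B}.
\]
Lemma \ref{lem:pure} gives $\dim S_A\le K\lambda$ and $\dim S_{A\cup B}\le K\lambda+2(\tau-(n-t_0-a))_+$.
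\end{proof}

\subsection{Lower bound on the list size at positive rate}

\begin{thm}[Main Theorem I]\label{thm:one}
For every $0<R_0\le1$ there are constants $c>0$ and $q_0$ with the following property. For every prime power $q\ge q_0$ and all large enough $n$, every $[[n,k]]_q$ stabilizer code $S$ with $k\ge R_0n$ satisfies
\[
L_S(s)\ge q^{nh(s/n)-(n-k)}\cdot2^{-n/(\log_2q)^c}
\]
for all integers $0\le s\le(n-k)/2$.
\end{thm}

Lemma \ref{lem:pure} bounds the loss from degeneracy by $2^{Kn}$. This is not enough, because the choice of the support contributes at most $2^n$ to the list. The following lemma provides a small subcode $T$ that recovers almost all of the loss. For subgroups $U,U'$ we write
\[
\partial(U,U')=\dim\big((U+U')/U'\big).
\]

\begin{lemma}\label{lem:pin}
Let $X_1,\dots,X_J$ be independent random variables with finite ranges, and let $F(x_1,\dots,x_J)$ be a subgroup of $S$ for each choice of their values. Suppose that, whenever all arguments but one are fixed, the values of $F$ lie in a common subgroup of dimension at most $D$. Then for every integer $m\ge1$ there is a subgroup $T\subseteq S$ with
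\[
\dim T\le m^{2^J-1}D\qquad\mbox{and}\qquad\E\,\partial\big(F(X_1,\dots,X_J),T\big)\le JD/m.
\]
\end{lemma}

This lemma is proved in Subsection II.F.

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
Assume (\ref{eq:hyp}). Put
\[
J=\lceil2/R_0\rceil,\qquad m=\big\lfloor(\log_2q)^{2^{-J}}\big\rfloor,\qquad c=2^{-J-1}.
\]
Then $\lambda\le n/m$. We take $q_0$ so large that $2K/m\le\min\{R_0,1/4\}$.

Partition $[n]$ into $J$ nearly equal blocks $I_1,\dots,I_J$. Each has size at most $k$. Let $\mA$ be the family of sets $A$ with $|A\cap I_j|=\lfloor\theta|I_j|\rfloor$ for all $j$. Its members have a common size $a$ with $t_0-J\le a\le t_0$, and $|\mA|\ge2^{nH_2(\theta)-o(n)}$. Expectations below are over a uniform $A\in\mA$.

Apply Lemma \ref{lem:pin} with $X_j=A\cap I_j$ and $F=S_A$. When only $X_j$ varies, $S_A$ stays inside $S_{A\cup I_j}$. Since $|A\cup I_j|\le t_0+k\le n-t_0$, Lemma \ref{lem:pure} allows $D=K\lambda$. We obtain $T\subseteq S$ with
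\[
\dim T\le Kn/m,\qquad\E[\dim S_A-\dim T_A]\le JK\lambda/m.
\]
As $\theta\le1/2$, we can choose a random member of $\mA$ inside $A^c$, and this member is again uniform in $\mA$. Hence $\E\dim T_{A^c}\ge\E\dim T_A$. By (\ref{eq:U}) and Jensen's inequality,
\begin{equation}\label{eq:sumU}
\sum_{A\in\mA}|U(A)|\ge|\mA|\,q^{2a}\,2^{-JKn/m}/|T|.
\end{equation}

Call $A,B\in\mA$ {\it distant} if $|A\setminus B|\ge2Kn/m$. Since $n-t_0-a\ge k\ge2Kn/m$, Lemma \ref{lem:two} shows that distant sets satisfy
\[
\kappa(A,B)\ge4Kn/m-Kn/m-2K\lambda\ge2\lambda.
\]
There are at most $2^n$ sets $B$, and $q^{-2\lambda}=4^{-n}$. So at least half of the classes in $U(A)$ lie in no $U(B)$ with $B$ distant from $A$.

If such a class lies in $U(B)$, then $A$ and $B$ differ in fewer than $4Kn/m$ coordinates. There are at most $2^{nH_2(4K/m)}$ such sets $B$. Consequently
\[
\Big|\bigcup_{A\in\mA}U(A)\Big|\ge\frac12\,2^{-nH_2(4K/m)}\sum_{A\in\mA}|U(A)|.
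\]
Every class in this union contains a vector of weight at most $t_0$, and the classes lie in $|S|/|T|$ syndromes. By (\ref{eq:sumU}) and the inequality $2^{nH_2(\theta)}q^{2t_0}\ge q^{nh(\theta)}$, we get
\[
L_S(t_0)\ge q^{nh(\theta)-(n-k)}\cdot2^{-n(JK/m+H_2(4K/m))-o(n)}.
\]
Finally, $JK/m+H_2(4K/m)=O((\log m)/m)$, which is at most $\frac12(\log_2q)^{-c}$ when $q_0$ is large. The theorem now follows from Lemma \ref{lem:cover}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pin}}

We replace the variables one at a time by sets of independent samples. Each step uses diminishing increments, as in the pinning lemma of Montanari \cite{Mon}.

\begin{proof}
Let $\Phi_1,\Phi_2,\dots$ be independent, identically distributed random subgroups of a group of dimension $D'$. The numbers $\E\,\partial(\Phi_{i+1},\Phi_1+\dots+\Phi_i)$, for $i\ge0$, are nonincreasing and have sum at most $D'$. Hence
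\begin{equation}\label{eq:incr}
\E\,\partial(\Phi_{i+1},\Phi_1+\dots+\Phi_i)\le D'/(i+1).
\end{equation}

Put $M_j=m^{2^j-1}$ and $m_j=mM_{j-1}$, so that $M_j=m_1\cdots m_j$. For each $j$, let $\Xi_j$ be a list of $m_j$ copies of $X_j$, all independent of each other and of $X_1,\dots,X_J$. For $0\le j\le J$, define
\[
T_j=\sum_{x_1\in\Xi_1,\dots,x_j\in\Xi_j}F(x_1,\dots,x_j,X_{j+1},\dots,X_J).
\]
Then $T_0=F(X_1,\dots,X_J)$. The group $T_J$ depends only on the lists and has dimension at most $M_JD$.

Fix $j\ge1$ and condition on $\Xi_1,\dots,\Xi_{j-1}$ and $X_{j+1},\dots,X_J$. The groups
\[
\Phi(x)=\sum_{x_1\in\Xi_1,\dots,x_{j-1}\in\Xi_{j-1}}F(x_1,\dots,x_{j-1},x,X_{j+1},\dots,X_J)
\]
all lie in one group of dimension at most $M_{j-1}D$. Moreover $T_{j-1}=\Phi(X_j)$ and $T_j=\sum_{x\in\Xi_j}\Phi(x)$. By (\ref{eq:incr}), $\E\,\partial(T_{j-1},T_j)\le D/m$.

Since $\partial(U,U'')\le\partial(U,U')+\partial(U',U'')$, it follows that $\E\,\partial(T_0,T_J)\le JD/m$. We take $T=T_J$ for a suitable choice of the lists.
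\end{proof}

\section{List decoding at rates above $5-2\sqrt6$}

\subsection{Lower bound on the list size with polynomial loss}

\begin{thm}[Main Theorem II]\label{thm:two}
For every $R_0$ with $5-2\sqrt6<R_0\le1$ there is a constant $q_0$ with the following property. For every prime power $q\ge q_0$ and all large enough $n$, every $[[n,k]]_q$ stabilizer code $S$ with $k\ge R_0n$ satisfies
\[
L_S(s)\ge n^{-6}\,q^{nh(s/n)-(n-k)}
\]
for all integers $0\le s\le(n-k)/2$.
\end{thm}

In Section II we allowed all nearby supports to produce the same class. That costs an exponential factor, so we now have to count these coincidences accurately.

For the rest of this section we assume (\ref{eq:hyp}) and fix the following parameters. Put $\theta_0=(1-R_0)/2$. Then $\theta\le\theta_0<\sqrt6-2$, so $2-4\theta_0>\theta_0^2$. Choose $0<\gamma\le1/100$ with
\begin{equation}\label{eq:gamma}
2-4\theta_0-14\gamma\ge(\theta_0+5\gamma)^2+\gamma.
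\end{equation}
Put
\[
d=\lfloor\gamma n\rfloor,\qquad a=t_0+3d,\qquad z=\Big\lfloor\frac{(\theta+5\gamma)n^2}{n-a}\Big\rfloor,\qquad w=\frac{Q-1}{Q^\gamma-1}.
\]
Since $\theta<0.45$, we have $a\le n/2$ and $4\gamma n\le z\le n$. We choose $q_0$, depending only on $R_0$, such that for $q\ge q_0$ and large $n$,
\begin{equation}\label{eq:q0}
2K\lambda\le d,\qquad nQ^{-\gamma}\le d,\qquad(Q^\gamma-1)^d\ge2^{(K+3)n}.
\end{equation}
In particular $1<w<Q$.

\subsection{Weight enumerators and shortened codes}

For $A\subseteq[n]$, define
\[
W(A)=\sum_{u\in S}w^{-\wt(u|_{A^c})}.
\]
This quantity will bound the loss from degeneracy for errors supported on $A$. The following lemma is a version for additive codes of Samorodnitsky's inequality \cite{Sam}; see \cite{AH} for general alphabets. We include the short proof.

\begin{lemma}\label{lem:sam}
Let $A^+$ be obtained from $A$ by adding each of the other coordinates independently with probability $\gamma$. Then $\log_qW(A)\le\E\dim S_{A^+}$.
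\end{lemma}

\begin{proof}
For $x\in[0,1]^n$, put $G(x)=\sum_{u\in S}\prod_{i:u_i\ne0}x_i$. Then $G(x)=\E|S_D|$, where the random set $D$ contains each $i$ independently with probability $x_i$.

Fix all variables except $x_i$. Then $G$ is affine in $x_i$, and its values $G_0,G_1$ at $x_i=0,1$ satisfy $1\le G_1/G_0\le Q$. For $r\in[1,Q]$ we have $1+(r-1)/w\le r^\gamma$, because the two sides agree at both endpoints and $r^\gamma$ is concave. Hence, at $x_i=1/w$,
\[
\log_qG\le(1-\gamma)\log_qG_0+\gamma\log_qG_1.
\]
Start with $x_i=1$ on $A$ and $x_i=1/w$ elsewhere, and apply this inequality to each $i\notin A$ in turn.
\end{proof}

Let $b$ be a most likely size of the intersection of a uniform $a$-subset of $[n]$ with a fixed $z$-subset. It has probability at least $1/(n+1)$, so $b=az/n+o(n)$ by Hoeffding's inequality. Thus
\begin{equation}\label{eq:b}
z-b=(\theta+5\gamma)n+o(n),\qquad b/z=\theta+3\gamma+o(1).
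\end{equation}
For a $z$-subset $Z$, let $\mA_Z$ be the family of $a$-subsets $A$ with $|A\cap Z|=b$. Then $|\mA_Z|\ge\binom na/(n+1)$.

\begin{lemma}\label{lem:Z}
There is a $z$-subset $Z$ such that
\[
\sum_{A\in\mA_Z}\frac{|S_{Z\setminus A}|}{W(A)}\ge\frac1{2(n+1)}\binom na.
\]
\end{lemma}

\begin{proof}
Choose $Z$ uniformly, and then $A\in\mA_Z$ uniformly. The set $Z\setminus A$ is a uniform $(z-b)$-subset, and $A^+$ is uniform given its size. Except with probability $e^{-\gamma^2n/2}$, we have $|A^+|\le(\theta+4.5\gamma)n\le z-b$.

The average of $\dim S_I$ over the sets $I$ of a given size is nondecreasing in that size, and it is at most $n$. By Lemma \ref{lem:sam},
\[
\E\big[\dim S_{Z\setminus A}-\log_qW(A)\big]\ge-ne^{-\gamma^2n/2}.
\]
Jensen's inequality gives $\E[|S_{Z\setminus A}|/W(A)]\ge1/2$ for large $n$, and some $Z$ attains the average.
\end{proof}

We fix this $Z$, write $\mA=\mA_Z$, and use the notation of Subsection II.C with
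\[
T=S_Z,\qquad\Omega=T^\perp.
\]
Note that $T_{A^c}=S_{Z\setminus A}$.

\subsection{Good pairs}

For $e\in V$, let $\nu_A(e)$ be the number of coordinates in $A$ at which $e$ vanishes.

\begin{defn}
A pair $(A,e)$ with $A\in\mA$ and $e\in\Omega_A$ is {\it good} if the following three conditions hold.
\begin{itemize}
\item[(i)] $\nu_A(e)\le d$.
\item[(ii)] At most $4W(A)$ vectors $e'\in e+S$ satisfy $\wt(e')=\wt(e)$ and $\nu_A(e')\le3d$.
\item[(iii)] Every $B\in\mA$ with $e+S\in U(B)$ satisfies $\kappa(A,B)\le2d+2\lambda$.
\end{itemize}
\end{defn}

Two lemmas about good pairs are needed. The first says that they are plentiful, and is proved in Subsection III.E.

\begin{lemma}\label{lem:good}
For every $A\in\mA$,
\[
\sum_{e:\,(A,e)\ {\rm good}}w^{\nu_A(e)}\ge\frac{(Q+w-1)^a\,|S_{Z\setminus A}|}{4|T|}.
\]
\end{lemma}

The second says that the good pairs in one class form a bounded number of clusters. This is where the constant $5-2\sqrt6$ arises.

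\begin{lemma}\label{lem:far}
Let $(A_1,e_1),\dots,(A_N,e_N)$ be good pairs such that all $e_i$ lie in one class and $|A_i\setminus A_j|>2d$ for $i\ne j$. Then $N\le2/\gamma$.
\end{lemma}

\begin{proof}
Put $\rho=(1-2\theta-6\gamma)n$. Then $\rho>2d$ and $\rho\le n-t_0-a$. By (\ref{eq:b}), also $\rho\le n-t_0-(z-b)$.

Let $A,B$ be two of the sets, and put $\tau=|A\setminus B|$ and $\tau_Z=|(A\setminus B)\cap Z|$. The set $Z\setminus(A\cap B)$ has size $z-b+\tau_Z$, so Lemma \ref{lem:pure} gives
\[
\dim T_{(A\cap B)^c}\le K\lambda+2(\tau_Z-\rho)_+.
\]
Combining this with Lemma \ref{lem:two}, condition (iii) and (\ref{eq:q0}), we obtain
\[
\min\{\tau,\rho\}\le(\tau_Z-\rho)_++d+(1+3K/2)\lambda\le(\tau_Z-\rho)_++2d.
\]
The left side exceeds $2d$, so $\tau_Z>\rho$. Then $\tau>\rho$ as well, and therefore
\[
\tau_Z\ge2\rho-2d\ge\Delta:=(2-4\theta-14\gamma)n.
\]

We finish with Johnson's argument for constant weight codes. For $\ell\in Z$, let $x_\ell$ be the number of sets $A_i$ containing $\ell$. Then $\sum_\ell x_\ell=Nb$. By the Cauchy-Schwarz inequality and (\ref{eq:b}),
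\[
N(N-1)\Delta\le\sum_{\ell\in Z}x_\ell(N-x_\ell)\le N^2\,\frac{b(z-b)}z\le N^2(\theta+5\gamma)^2n.
\]
By (\ref{eq:gamma}), $(\theta+5\gamma)^2n\le\Delta-\gamma n$. Hence $N\gamma n\le\Delta\le2n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Give the good pair $(A,e)$ the mass $1/W(A)$. By Lemmas \ref{lem:Z} and \ref{lem:good},
\[
\sum_{(A,e)\ {\rm good}}\frac{w^{\nu_A(e)}}{W(A)}\ge\frac{\binom na(Q+w-1)^a}{8(n+1)|T|}.
\]
Choose the value $j\in\{0,\dots,d\}$ of $\nu_A(e)$ that contributes most to this sum, and keep only the good pairs with this value. Their vectors $e$ have weight $t=a-j$, where $t_0\le t\le n/2$. We have
\[
(Q+w-1)^a\ge\binom ajw^j(Q-1)^t\qquad\mbox{and}\qquad\binom na\binom aj=\binom nt\binom{n-t}j.
\]
So the total mass of the pairs we keep is at least
\begin{equation}\label{eq:mass}
\binom{n-t}j\cdot\frac{\binom nt(Q-1)^t}{8(n+1)^2|T|}.
\end{equation}

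We next bound the mass in a single class. Among the pairs of this class, pick a pair $(A,e)$ with the smallest $W(A)$, and remove all pairs $(B,e')$ of the class with $|A\setminus B|\le2d$. Repeat until no pair is left. By Lemma \ref{lem:far}, there are at most $2/\gamma$ rounds.

A vector $e'$ removed in the round of $(A,e)$ has weight $t$ and satisfies $\nu_A(e')\le j+2d\le3d$. By condition (ii) there are at most $4W(A)$ such vectors. Each of them occurs with at most $\binom{n-t}j$ sets $B$, since $B$ contains its support. Each removed pair has mass at most $1/W(A)$. Hence one class has mass at most $(8/\gamma)\binom{n-t}j$.

Comparing with (\ref{eq:mass}), we see that at least
\[
\frac{\gamma\binom nt(Q-1)^t}{64(n+1)^2|T|}
\]
classes in $\Omega$ contain a vector of weight $t$. They lie in $|S|/|T|$ syndromes, and $\binom nt(Q-1)^t\ge q^{nh(t/n)}/(n+1)$. Therefore
\[
L_S(t)\ge\frac{\gamma}{64(n+1)^3}\,q^{nh(t/n)-(n-k)}.
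\]
Since $s\le t_0\le t$, Lemma \ref{lem:cover} gives the theorem for large $n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:good}}

\begin{proof}
Fix $A\in\mA$ and write $\nu=\nu_A$. For $e\in V$, define
\[
f(e)=\sum_{D\subseteq A,\ |D|\le3d,\ e|_D=0}(w-1)^{|D|}.
\]
If $\nu(e)\le3d$, then $f(e)=w^{\nu(e)}$. Put
\[
M=\sum_{e\in\Omega_A}f(e)=\sum_{D\subseteq A,\ |D|\le3d}(w-1)^{|D|}\,|\Omega_{A\setminus D}|.
\]
The term $D=\emptyset$ shows that $M\ge|\Omega_A|$. For $|D|\le3d$ we have $|A^c\cup D|\le n-t_0$. So (\ref{eq:U}) and Lemma \ref{lem:pure} give
\begin{equation}\label{eq:D}
Q^{-|D|}|\Omega_A|\le|\Omega_{A\setminus D}|\le2^{Kn}Q^{-|D|}|\Omega_A|.
\end{equation}
Also $|\Omega_A|=Q^a|S_{Z\setminus A}|/|T|$. Hence
\begin{equation}\label{eq:M}
M\ge\frac{|S_{Z\setminus A}|}{|T|}\sum_{i\le3d}\binom ai(w-1)^iQ^{a-i}\ge\frac{(Q+w-1)^a\,|S_{Z\setminus A}|}{2|T|}.
\end{equation}
The last step is Markov's inequality for a binomial variable with mean $a(w-1)/(Q+w-1)$. Since $Q+w-1=wQ^\gamma$, this mean is at most $nQ^{-\gamma}\le d$.

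Now choose $e\in\Omega_A$ with probability $f(e)/M$. By (\ref{eq:M}), it suffices to show that $(A,e)$ is good with probability at least $1/2$.

{\it Condition (i).} We always have $f(e)\le2^nw^{\min\{\nu(e),3d\}}$. If $\nu(e)>d$, then $e\in\Omega_{A\setminus D}$ for some $D\subseteq A$ of size $\min\{\nu(e),3d\}$. By (\ref{eq:D}) and (\ref{eq:q0}),
\[
\Pr[\nu(e)>d]\le\frac{2^n}{|\Omega_A|}\sum_{d<|D|\le3d}w^{|D|}|\Omega_{A\setminus D}|\le2^{(K+2)n}(w/Q)^d\le2^{-n}.
\]

{\it Condition (ii).} For $u\in V$ and $D\subseteq A$, the set of $e\in\Omega_A$ with $(e+u)|_D=0$ is empty or a coset of $\Omega_{A\setminus D}$. Therefore
\begin{equation}\label{eq:shift}
\sum_{e\in\Omega_A}f(e+u)\le M\qquad\mbox{for every }u\in V.
\end{equation}
Let $N(e)$ be the number of $u\in S$ with $\wt(e+u)=\wt(e)$ and $\nu(e+u)\le3d$. Since $e$ is supported on $A$, every such $u$ satisfies $\nu(e+u)=\nu(e)+\wt(u|_{A^c})$. In particular $\nu(e)\le3d$, and
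\[
f(e)=w^{-\wt(u|_{A^c})}f(e+u).
\]
Summing over $e$ and $u$ and using (\ref{eq:shift}), we get
\[
\sum_{e\in\Omega_A}f(e)N(e)\le\sum_{u\in S}w^{-\wt(u|_{A^c})}\sum_{e\in\Omega_A}f(e+u)\le W(A)M.
\]
So $\E N(e)\le W(A)$, and condition (ii) fails with probability at most $1/4$.

{\it Condition (iii).} A vector with $\nu(e)\le d$ has probability at most $Q^d/|\Omega_A|$. If $\kappa(A,B)>2d+2\lambda$, it follows that
\[
\Pr[\nu(e)\le d,\ e+S\in U(B)]\le Q^dq^{-\kappa(A,B)}\le4^{-n}.
\]
There are at most $2^n$ sets $B$. So the probability that (i) holds and (iii) fails is at most $2^{-n}$.

Altogether, $(A,e)$ fails to be good with probability at most $1/4+2\cdot2^{-n}\le1/2$.
\end{proof}

\section{List-decoding capacity of stabilizer codes}

\subsection{The capacity}

\begin{defn}
For $\delta\in(0,1/2)$, the list-decoding capacity $C_q(\delta)$ is the supremum of all $R$ for which there is a sequence of $[[n,k]]_q$ stabilizer codes $S$ with $n\to\infty$, $k\ge Rn$ and $L_S(\lfloor\delta n\rfloor)=2^{o(n)}$.
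\end{defn}

We quote the lower bound from \cite[Main Theorem II]{JXZ}. Let $q$ be a prime power, let $\delta\in(0,1/2)$ satisfy $h(\delta)<1$, and let $\epsilon>0$ be small. Then with high probability a random symplectic self-orthogonal code of rate $1-h(\delta)-\epsilon$ has $O(1/\epsilon)$ vectors of weight at most $\delta n$ in every syndrome. Hence
\begin{equation}\label{eq:lower}
C_q(\delta)\ge1-h(\delta).
\end{equation}
Since this bound is attained with constant lists, the results below remain true if the definition asks for constant or polynomial list size.

\begin{thm}\label{thm:cap}
{\rm(1)} For every $\delta_0<\sqrt6-2$ there is a $q_0$ such that, for all prime powers $q\ge q_0$ and all $0<\delta\le\delta_0$,
\[
C_q(\delta)=1-H_q(\delta)-\delta\log_q(q+1).
\]
{\rm(2)} For every $\delta\in(0,1/2)$ there is a $c>0$ such that, for all large enough prime powers $q$,
\[
1-h(\delta)\le C_q(\delta)\le1-h(\delta)+(\log_2q)^{-1-c}.
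\]
In particular, $C_q(\delta)=1-2\delta-(H_2(\delta)+o(1))/\log_2q$ as $q\to\infty$.
\end{thm}

\begin{proof}
Enlarging $S$ to a bigger self-orthogonal group splits syndromes and merges classes, so it cannot increase the list size. We can enlarge $S$ by a factor $p$ at a time. Thus, for every $0<R<C_q(\delta)$, there are codes with $k/n\to R$ and subexponential list size at radius $\lfloor\delta n\rfloor$. By (\ref{eq:h}) and $H_2(\delta)\ge2\delta$, we also have
\[
1-2\delta-1/\log_2q\le1-h(\delta)<1-2\delta.
\]

(1) Choose $R_0$ with $5-2\sqrt6<R_0<1-2\delta_0$. Let $q$ be so large that Theorem \ref{thm:two} applies and $1-h(\delta_0)>R_0$. If $C_q(\delta)>1-h(\delta)$, choose $R$ with
\[
1-h(\delta)<R<\min\{C_q(\delta),1-2\delta\}.
\]
For codes with $k/n\to R$ and large $n$, we have $k\ge R_0n$ and $\lfloor\delta n\rfloor\le(n-k)/2$. Theorem \ref{thm:two} gives list size at least $q^{n(R-1+h(\delta))-o(n)}$. This is exponential, a contradiction. Equality follows from (\ref{eq:lower}).

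(2) Take $R_0=(1-2\delta)/2$ and the constant $c$ of Theorem \ref{thm:one}. For large $q$, the number $R_1=1-h(\delta)+(\log_2q)^{-1-c}$ lies strictly between $R_0$ and $1-2\delta$. If $R_1<R<1-2\delta$ and $k/n\to R$, then Theorem \ref{thm:one} gives list size at least $q^{n(R-R_1)-o(n)}$. As before, $C_q(\delta)\le R_1$.
\end{proof}

\subsection{The optimal alphabet size}

\begin{cor}
Fix $\delta\in(0,1/2)$, and let $q(\epsilon)$ be the smallest prime power $q$ with $C_q(\delta)\ge1-2\delta-\epsilon$. Then, as $\epsilon\to0$,
\[
\log_2q(\epsilon)=\frac{H_2(\delta)+o(1)}{\epsilon}.
\]
\end{cor}

\begin{proof}
By (\ref{eq:h}) and (\ref{eq:lower}), $q=2^{\lceil H_2(\delta)/\epsilon\rceil}$ suffices. The lower bound follows from Theorem \ref{thm:cap}(2) once we know that $q(\epsilon)\to\infty$. So we need $C_q(\delta)<1-2\delta$ for every fixed $q$.

The spaces $(\F_q^2)^m$ and $\F_{q^m}^2$ are nondegenerate alternating spaces of the same dimension over $\F_p$, and hence are isometric. Interleaving $m$ copies of a $q$-ary code with list size $L$ therefore gives a $q^m$-ary code of the same length and rate, with list size at most $L^m$. Thus $C_q(\delta)\le C_{q^m}(\delta)$. The right side is less than $1-2\delta$ for large $m$, by Theorem \ref{thm:cap}(2).
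\end{proof}

\subsection{Comparison with random errors}

The depolarizing channel applies an error with the distribution $P_\delta$ from the proof of Lemma \ref{lem:cover}. Let $D_q(\delta)$ be the supremum of the rates at which stabilizer codes recover the class of this error from its syndrome, with probability tending to one.

\begin{cor}
For every $\delta\in[0.35,1/2)$ and all large enough $m$,
\[
D_{2^m}(\delta)\ge C_{2^m}(\delta)+\frac{1}{100\,m}.
\]
\end{cor}

\begin{proof}
We use the standard combination of a degenerate inner code with hashing \cite{BDSW,DSS}. View each coordinate as $m$ qubits. Write its error as $(x,x',\tilde e)$, where $(x,x')\in\F_2^2$ acts on the first qubit and $\tilde e\in\F_2^{2m-2}$ acts on the others. For every coordinate, put the weight-one vector with entry $(0,1,0)$ into the stabilizer. Then the syndrome reveals all the bits $x$, and the bits $x'$ do not affect the class.

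On the other $(m-1)n$ qubits, add a uniformly random self-orthogonal code of order $2^r$. A fixed nonzero vector lies in its dual with probability at most $2^{-r}$. Given the bits $x$, the remaining error lies with high probability in a set of at most $2^{n(H(\tilde e|x)+\epsilon)}$ vectors, where $H$ is Shannon entropy in bits. So $r=\lceil n(H(\tilde e|x)+2\epsilon)\rceil$ suffices to identify it.

The pair $(x,\tilde e)$ is nonzero with probability at most $\delta$, and it has fewer than $2^{2m-1}$ nonzero values. Also $\delta/2\le\Pr[x=1]\le1/2$. Hence
\[
H(\tilde e|x)\le H_2(\delta)+\delta(2m-1)-H_2(\delta/2).
\]
For large $m$ this is less than $m-1$, so the random code exists when $\epsilon$ is small. The resulting rate is $(m-1-r/n)/m$, and therefore
\[
D_{2^m}(\delta)\ge1-2\delta-\frac{H_2(\delta)}m+\frac{H_2(\delta/2)+\delta-1}m.
\]
For $\delta\in[0.35,1/2)$ we have $H_2(\delta/2)+\delta-1\ge H_2(0.175)-0.65>0.018$. The corollary now follows from Theorem \ref{thm:cap}(2).
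\end{proof}

In particular, let $0.35\le\delta<\sqrt6-2$ and let $q$ be a large power of two. Then degenerate stabilizer codes beat the quantum Gilbert-Varshamov bound against random errors, while no family of stabilizer codes beats it in list decoding.

\end{document}
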